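\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amsfonts, amssymb, amsthm}
\usepackage[hyperfootnotes=false]{hyperref}

\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\d}{\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N\mkern-2mu N}}
\newcommand{\lE}{\underline{E}}
\newcommand{\uE}{\overline{E}}

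\title{The price of distributional robustness for neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We determine how much larger a neural network must be to approximate a bounded function uniformly over a convex family of probability measures, compared with networks adapted to each measure separately. For every weakly compact family and all large widths, one additional hidden layer and a multiple of the width suffice. The multiple is given by a single index of the family and depends neither on the function nor on the dimension. A matching lower bound holds for every family, even for networks of arbitrary depth. The resulting price of robustness is of order $\log m$ for $m$ groups and of order $1/\epsilon$ for Kullback--Leibler balls at accuracy~$\epsilon$. For Orlicz balls it is bounded exactly when the complementary Young function satisfies the $\Delta_2$-condition. For shallow ReLU networks, no constant multiple of the width can replace the additional layer.
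\end{abstract}

\maketitle

\section{Introduction}

Universal approximation theorems guarantee that neural networks of sufficient size come arbitrarily close to a given function. We refer to \cite{Cybenko1989,Hornik1991,Leshno1993} for the classical statements and to \cite{Neufeld2024,vanNuland2024} for non-compact domains. If the distribution of the inputs is only known to belong to a family $\cM$, as in distributionally robust learning \cite{Sagawa2020,Duchi2021}, the relevant error is the worst one over $\cM$. Using density theorems in Orlicz spaces, Ceylan and Pr{\"o}mel \cite{Ceylan2025} proved that this error can be made arbitrarily small whenever $\cM$ is weakly compact. Their theorem does not say what robustness costs in terms of network size.

The purpose of this paper is to determine this cost. For a function $f\colon\R^{N_0}\to[0,1]$ and networks $\eta$ of a given depth and width, one always has
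\begin{equation*}
  \sup_{\nu\in\cM}\inf_{\eta}\|f-\eta\|_{L^1(\nu)}\le\inf_{\eta}\sup_{\nu\in\cM}\|f-\eta\|_{L^1(\nu)}.
\end{equation*}
On the left the network is chosen with knowledge of the distribution, and on the right without it. Networks of bounded width do not form a convex set, so the minimax theorem does not apply. We ask by how much the architecture on the right has to be enlarged to reverse the inequality, up to a factor $1+\delta$. We take $\cM$ convex, since passing to the convex hull does not change the right-hand side.

Our first contribution is an answer for \emph{every} weakly compact convex family, see Theorem~\ref{thm: main}. We attach to $\cM$ a \emph{splitting index} $H_\cM(\epsilon)$ and show that, at accuracy $\epsilon$, it suffices to add one hidden layer and to multiply the width by $C\delta^{-2}H_\cM(\delta\epsilon/3)$. This holds for each individual function $f$, in every dimension, at every depth and for the usual activation functions. Conversely, in the worst case over functions and over the ways in which the uncertainty enters the inputs, the width must be multiplied by $H_\cM(6\epsilon)/72$. This remains true if the error may double and arbitrarily many layers may be added.

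Our second contribution is the computation of the index, which gives the following width factors for $\delta=1$ and small $\epsilon$. The first three families are balls of fixed radius.
\begin{center}
\medskip
\begin{tabular}{l|c|c}
  family of measures & one additional layer & ReLU, staying shallow\\ \hline
  $\chi^2$-ball, $L^q$-ball of densities ($1<q<\infty$) & $\asymp1$ & $\infty$\\
  Kullback--Leibler ball & $\asymp1/\epsilon$ & $\infty$\\
  Orlicz ball with Young pair $(\phi,\psi)$ & bounded iff $\phi\in\Delta_2$ & $\infty$\\
  mixtures of $m\ge2$ groups & $\asymp\log m$ & $\gtrsim m$\\
  not relatively weakly compact & $\infty$ & $\infty$
\end{tabular}
\medskip
\end{center}
Thus two conditions appearing in \cite{Ceylan2025} have an exact meaning in terms of network size. Among closed families, weak compactness is equivalent to a price that does not depend on the dimension. For Orlicz balls, equality of the Orlicz space and its heart is equivalent to a price that does not depend on the accuracy either. For non-dominated families such as Wasserstein balls, we prove a bound that is linear in the dimension, and this dependence is necessary.

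The closest earlier results come from boosting and the hardcore lemma \cite{Freund1995,Impagliazzo1995,Klivans2003}. For Boolean functions, they give logarithmic upper bounds for finitely many groups and for uniformly bounded densities, and the minimax argument in Lemma~\ref{lem: minimax} is taken from there. Mixtures of predictors for finitely many distributions, and their derandomization, are studied in \cite{Chen2017,Larsen2024}. Lower bounds on the size loss in the hardcore lemma were proved for Boolean circuits in \cite{Blanc2024,Kumar2025}. Like \cite{Blanc2024}, we reduce to functions of few variables, but we replace their counting argument by an explicit construction that works against arbitrary real weights. The law of robustness of \cite{Bubeck2023} concerns a different question, namely Lipschitz interpolation of noisy data. In contrast to depth separations such as \cite{Eldan2016}, our functions are easy for shallow networks under each single measure of the family.

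\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec: minimax} contains the main theorem and its proof. In Section~\ref{sec: price} we compute the price for concrete families. Section~\ref{sec: non-dominated} treats non-dominated families, and Appendix~\ref{sec: appendix} collects the required facts on Orlicz spaces.

\section{Minimax Theorems for Neural Networks of Bounded Width}\label{sec: minimax}

We first fix the setting and state the main theorem. Its three parts are then proved as separate propositions.

\subsection{Essentials on Neural Networks and Ambiguity Sets}

For $L\ge2$ and $n\in\N$, let $\cN^\varrho_{L,n}$ be the set of feedforward neural networks
\begin{equation*}
  \eta=w_L\circ\varrho\circ w_{L-1}\circ\dots\circ\varrho\circ w_1\colon\R^{N_0}\to\R
\end{equation*}
with affine maps $w_l$ and at most $n$ neurons in each of the $L-1$ hidden layers. The weights are unrestricted, and the input dimension $N_0$ will be clear from the context. Networks with $L=2$ are called \emph{shallow}. We write $\|\cdot\|$ for the Euclidean norm and $[d]:=\{1,\dots,d\}$.

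Throughout, the activation function $\varrho\colon\R\to\R$ is locally Lipschitz and not affine, and there are affine functions $\ell_\pm$ with $\varrho(t)-\ell_\pm(t)\to0$ as $t\to\pm\infty$. This covers the ReLU $t\mapsto t^+$, the leaky ReLU, softplus, ELU, GELU, $\tanh$ and the logistic function.

A \emph{target} is a measurable function $f\colon\R^{N_0}\to[0,1]$. For a family $\mathcal P$ of Borel probability measures on $\R^{N_0}$, we define the \emph{informed error} and the \emph{robust error} by
\begin{equation*}
  \lE_{L,n}(f,\mathcal P):=\sup_{\nu\in\mathcal P}\inf_{\eta\in\cN^\varrho_{L,n}}\|f-\eta\|_{L^1(\nu)},\qquad
  \uE_{L,n}(f,\mathcal P):=\inf_{\eta\in\cN^\varrho_{L,n}}\sup_{\nu\in\mathcal P}\|f-\eta\|_{L^1(\nu)}.
\end{equation*}

An \emph{ambiguity set} is a non-empty convex set $\cM$ of probability measures on a measurable space $(\Omega,\mathcal A)$. As in \cite{Ceylan2025}, it is called \emph{weakly compact} if it is compact in the topology of setwise convergence. For measurable $u\colon\Omega\to\R$ we set
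\begin{equation*}
  \|u\|_\cM:=\sup_{\nu\in\cM}\int_\Omega|u|\dd\nu.
\end{equation*}
To speak of the same uncertainty in all dimensions, we let a Markov kernel $K$ from $\Omega$ to $\R^{N_0}$ generate the inputs. We write $Kg(\omega):=\int g(x)K(\omega,\d x)$ and $\cM K:=\{\nu K:\nu\in\cM\}$, so that
\begin{equation*}
  \sup_{\nu\in\cM K}\|f-\eta\|_{L^1(\nu)}=\big\|K|f-\eta|\big\|_\cM.
\end{equation*}

\begin{example}\label{ex: groups}
  If $\Omega=\R^{N_0}$ and $K(\omega,\cdot)$ is the Dirac measure at $\omega$, then $\cM K=\cM$, which is the setting of \cite{Ceylan2025}. If $\cM$ consists of all probability measures on $\Omega=[m]$, then $\cM K$ consists of all mixtures of the $m$ group distributions $K(i,\cdot)$, which is the setting of \cite{Sagawa2020}.
\end{example}

\subsection{Main Theorem and the Splitting Index}

Functions $u_1,\dots,u_m$ are called \emph{disjoint} if $u_iu_j=0$ for $i\ne j$. The following index counts the disjoint errors that are each of size $\epsilon$ in the worst case, but whose sum is at most twice as large.

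\begin{definition}
  For an ambiguity set $\cM$ and $\epsilon\in(0,1]$, let $D_\cM(\epsilon)$ be the supremum of all $m\in\N$ for which there are disjoint measurable functions $u_1,\dots,u_m\colon\Omega\to[0,1]$ with
  \begin{equation}\label{eq: splitting}
    \min_{i\in[m]}\|u_i\|_\cM\ge\epsilon\qquad\text{and}\qquad\|u_1+\dots+u_m\|_\cM\le2\epsilon.
  \end{equation}
  The \emph{splitting index} of $\cM$ is $H_\cM(\epsilon):=\log_2(1+D_\cM(\epsilon))$.
\end{definition}

The choice $u_1\equiv\epsilon$ shows that $H_\cM\ge1$, and scaling shows that $H_\cM$ is non-increasing.

\begin{theorem}[Minimax Theorem for Bounded Width]\label{thm: main}
  There is a universal constant $C$ such that the following holds for every weakly compact ambiguity set $\cM$ and every $\epsilon\in(0,1]$.
  \begin{enumerate}
    \item[(i)] For every $\delta\in(0,1]$ there are integers $k\le C\delta^{-2}H_\cM(\delta\epsilon/3)$ and $n_0$ such that
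    \begin{equation*}
      \lE_{L,n}(f,\cM K)\le\epsilon\quad\Longrightarrow\quad\uE_{L+1,kn}(f,\cM K)\le(1+\delta)\epsilon
    \end{equation*}
    for all $n\ge n_0$, $L\ge2$, $N_0\in\N$, all kernels $K$ and all targets $f$.
    \item[(ii)] Let $a\ge1$ and $3a\epsilon\le1$. For every sufficiently large $n$ there are $N_0$, a kernel $K$ and a continuous target $f$ with $\lE_{2,n}(f,\cM K)\le\epsilon$ and the following property. Every network $\eta$, of any depth and with any measurable activation function, that satisfies
    \begin{equation}\label{eq: robust}
      \sup_{\nu\in\cM K}\|f-\eta\|_{L^1(\nu)}\le a\epsilon
    \end{equation}
    has at least $nH_\cM(3a\epsilon)/(36\log_2(2a))$ neurons in its first hidden layer.
    \item[(iii)] Let $\varrho$ be the ReLU, $a\ge1$ and $14a\epsilon\le1$. Let $\Omega_1,\dots,\Omega_d$, $d\ge2$, be a measurable partition of $\Omega$ with $\|\one_{\Omega_l}\|_\cM>0$ for all $l$. For every sufficiently large $n$ there are $N_0$, a kernel $K$ and a continuous target $f$ with $\lE_{2,n}(f,\cM K)\le\epsilon$ such that every shallow ReLU network satisfying \eqref{eq: robust} has at least
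    \begin{equation*}
      \frac{n}{192a}\sum_{l=1}^d\|\one_{\Omega_l}\|_\cM
    \end{equation*}
    neurons.
  \end{enumerate}
\end{theorem}

The three parts are proved in Propositions~\ref{prop: upper}, \ref{prop: lower} and~\ref{prop: shallow}. In (ii) and (iii), the dimension $N_0$ grows linearly with $n$. We do not claim that the dependence on $\delta$ or $a$ is optimal.

We begin with two properties of the index. The first is a blocking argument in the style of James \cite{James1964}.

\begin{lemma}\label{lem: doubling}
  Let $m:=D_\cM(\epsilon)+1<\infty$, and let $u_1,\dots,u_M\colon\Omega\to[0,1]$ be disjoint and measurable with $\|u_i\|_\cM\ge r\ge\epsilon$. If $M\ge m^j$ for an integer $j\ge0$, then $\|\sum_iu_i\|_\cM\ge2^jr$. In particular, $\|\sum_iu_i\|_\cM\ge\frac12M^{1/H_\cM(\epsilon)}r$.
\end{lemma}

\begin{proof}
  No $m$ of the functions $(\epsilon/r)u_i$ satisfy \eqref{eq: splitting}. Hence any sum of $m$ of the $u_i$ has norm at least $2r$. Sums over disjoint blocks of indices are again disjoint and $[0,1]$-valued, so the first claim follows by induction on $j$. For the second, take $j=\lfloor\log_mM\rfloor$.
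\end{proof}

\begin{lemma}\label{lem: compact}
  An ambiguity set $\cM$ is relatively weakly compact if and only if $H_\cM(\epsilon)<\infty$ for all $\epsilon\in(0,1]$.
\end{lemma}

\begin{proof}
  By \cite[Theorem~4.7.25]{Bogachev2007}, relative weak compactness is equivalent to uniform absolute continuity with respect to some finite measure $\mu$, and also to uniform countable additivity. If it holds, the disjoint sets $\{u_i>0\}$ in \eqref{eq: splitting} have $\mu$-measure bounded from below in terms of $\epsilon$, which bounds $m$. If it fails, there are $\epsilon>0$ and infinitely many disjoint sets $A_i$ with $\|\one_{A_i}\|_\cM\ge\epsilon$. As $\|\sum_i\one_{A_i}\|_\cM\le1$, Lemma~\ref{lem: doubling} forces $H_\cM(\epsilon)=\infty$.
\end{proof}

\subsection{Neural Networks with One Additional Layer}

The robust network will be a trimmed mean of $k$ independent copies of a random network. We call a random function \emph{simple} if it has finitely many realizations, each of positive probability. To keep outputs in $[0,1]$ we use the tent function
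\begin{equation*}
  \chi(t):=t^+-2(t-1)^++(t-2)^+.
\end{equation*}
It has compact support, takes values in $[0,1]$, is $1$-Lipschitz and is the identity on $[0,1]$. Hence
\begin{equation}\label{eq: tent}
  |\chi(t)-y|\le|t-y|,\qquad t\in\R,\ y\in[0,1].
\end{equation}

\begin{lemma}\label{lem: minimax}
  Let the ambiguity set $\cM$ be compact in a topology in which the maps $\Phi_\eta(\nu):=\int K|f-\chi\circ\eta|\dd\nu$, $\eta\in\cN^\varrho_{L,n}$, are continuous. If $\lE_{L,n}(f,\cM K)<\epsilon'$, then there is a simple random network $\eta\in\cN^\varrho_{L,n}$ such that $g:=\E|f-\chi\circ\eta|$ satisfies $\|Kg\|_\cM\le\epsilon'$.
\end{lemma}

\begin{proof}
  By \eqref{eq: tent}, the open sets $\{\Phi_\eta<\epsilon'\}$ cover $\cM$. Let $\eta^1,\dots,\eta^M$ give a finite subcover. The convex set $\{(\Phi_{\eta^j}(\nu))_{j}:\nu\in\cM\}$ misses $[\epsilon',\infty)^M$. A separating functional can be normalized to a probability vector $\pi$ with $\sum_j\pi_j\Phi_{\eta^j}\le\epsilon'$ on $\cM$. Take $\eta=\eta^j$ with probability $\pi_j$.
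\end{proof}

For integers $p\ge1$ and $k>2p$, let $T(t_1,\dots,t_k)$ be the mean of the $k-2p$ numbers that are kept after deleting the $p$ smallest and the $p$ largest of $t_1,\dots,t_k$. Trimmed means are a standard tool against heavy tails, see e.g., \cite{Lugosi2021}. We need that they turn a first moment into a $p$-th moment with almost no loss.

\begin{lemma}\label{lem: trimmed}
  If $\xi_1,\dots,\xi_k$ are independent and identically distributed and $y\in\R$, then
  \begin{equation*}
    \big(\E|T(\xi_1,\dots,\xi_k)-y|^p\big)^{1/p}\le\frac{k}{k-2p}\,\E|\xi_1-y|.
  \end{equation*}
\end{lemma}

\begin{proof}
  Let $z_i:=|\xi_i-y|$, and let $\Sigma$ be the sum of the $z_i$ without the $p$ largest. A point of a finite sample that is farthest from $y$ is a smallest or a largest one. So $p$ points farthest from $y$ can be found among the $2p$ deleted ones, and $(k-2p)|T-y|\le\Sigma$. Moreover, $\sum_{i\notin I}z_i\ge\Sigma$ whenever $|I|\le p$. Summing successively over $i_p,\dots,i_1$, we obtain
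  \begin{equation*}
    \Sigma^p\le\sum_{i_1,\dots,i_p\text{ distinct}}z_{i_1}\cdots z_{i_p}.
  \end{equation*}
  By independence, the right-hand side has expectation at most $k^p(\E z_1)^p$.
\end{proof}

The next lemma takes the place of a union bound over $\cM$. It is a variant, at a fixed scale, of Maurey's theorem that lower estimates in Banach lattices imply concavity, see \cite[Section~1.f]{Lindenstrauss1979}. That theorem does not apply here, since $H_\cM$ is in general unbounded.

\begin{lemma}\label{lem: selection}
  Let $0<r\le1/8$ and $2H_\cM(8r)+2\le q<\infty$. Let $h$ be a simple random measurable function from $\Omega$ to $[0,1]$ with $\|(\E h^q)^{1/q}\|_\cM\le r$. Then some realization of $h$ satisfies $\|h\|_\cM\le16r$.
\end{lemma}

\begin{proof}
  Call a pair $(h,s)$ \emph{bad} if $\|(\E h^q)^{1/q}\|_\cM\le s$ and all realizations satisfy $\|h\|_\cM>16s$. We show that a bad pair $(h,s)$ with $s\ge r$ gives rise to a bad pair $(h',2s)$. Since there are no bad pairs with $s\ge1/16$, this proves the lemma.

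  Let $g:=(\E h^q)^{1/q}$, $m:=D_\cM(8r)+1$ and $M:=2m^2$, so that $2M\le2^q$. Let $h_1,\dots,h_M$ be independent copies of $h$, and set
  \begin{equation*}
    h^*:=\max_jh_j,\qquad h_i^*:=\max_{j\ne i}h_j,\qquad u_i:=(h_i-h_i^*)^+.
  \end{equation*}
  The $u_i$ are disjoint and $\sum_iu_i\le h^*$. Pointwise we have $\E(h^*)^q\le Mg^q$, and hence $\E h_i^*\le2g$.

  To each realization of $h$ attach a measure in $\cM$ under which its integral exceeds $16s$, and let $\nu_i$ be the measure attached to $h_i$. Since $\nu_i$ and $h_i^*$ are independent,
  \begin{equation*}
    \E\int h_i^*\dd\nu_i\le2\|g\|_\cM\le2s.
  \end{equation*}
  Thus the inequality $\int h_i^*\dd\nu_i\le8s$ fails with probability at most $1/4$. By Markov's inequality, the event $\mathcal E$ that it holds for at least $M/2=m^2$ indices has probability at least $1/2$. For each such index, $\|u_i\|_\cM\ge\int(h_i-h_i^*)\dd\nu_i>8s$. Lemma~\ref{lem: doubling} with $j=2$ therefore gives $\|h^*\|_\cM>32s$ on $\mathcal E$.

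  Let $h'$ have the conditional law of $h^*$ given $\mathcal E$. Then $\E(h')^q\le2Mg^q\le(2g)^q$, and so $(h',2s)$ is bad.
\end{proof}

\begin{lemma}\label{lem: aggregator}
  The function $\Theta(t):=T(\chi(t_1),\dots,\chi(t_k))$ is a uniform limit on $\R^k$ of shallow networks with activation function $\varrho$. It is also equal to a ReLU network of width at most $3k$ with at most $C\log k$ hidden layers, where $C$ is universal.
\end{lemma}

\begin{proof}
  Under our assumptions on $\varrho$, every continuous function on a Euclidean space that vanishes at infinity is a uniform limit, on the whole space, of shallow networks \cite[Theorem~2.1]{vanNuland2024}. This applies to each product $\prod_{i\in I}\chi(t_i)^{\alpha_i}$ with $I\neq\emptyset$ and $\alpha_i\ge1$, viewed as a function of $(t_i)_{i\in I}$. As $T$ is a uniform limit of polynomials on $[0,1]^k$, the first claim follows.

  For the second, one layer of $3k$ ReLU neurons computes the numbers $\chi(t_i)$. They can be sorted by $O(\log k)$ rounds of disjoint comparisons \cite{Ajtai1983}. Each round takes one layer, since for $s,t\ge0$ both $\min\{s,t\}$ and $\max\{s,t\}$ are linear in $s^+$, $t^+$ and $(s-t)^+$. Finally, $T$ is linear in the sorted values.
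\end{proof}

\begin{proposition}\label{prop: upper}
  Theorem~\ref{thm: main}~(i) holds. The integers $k$ and $n_0$ can be chosen to depend only on $\varrho$, $\epsilon$, $\delta$ and an upper bound for $H_\cM(\delta\epsilon/3)$.
\end{proposition}

\begin{proof}
  Let $H\ge H_\cM(\delta\epsilon/3)$ be finite, which is possible by Lemma~\ref{lem: compact}. Set
  \begin{equation*}
    J:=\lceil36/\delta\rceil,\qquad r:=2\epsilon/J,\qquad q:=\lceil2H\rceil+2,\qquad p:=Jq,\qquad k:=2(J+1)p.
  \end{equation*}
  Then $\delta\epsilon/3\le8r\le1$, $k\le C\delta^{-2}H$ and $k/(k-2p)=1+1/J$.

  Step~1: Integration of a bounded measurable function is setwise continuous on $\cM$. Hence Lemma~\ref{lem: minimax} gives a simple random network $\eta$ with $\|Kg\|_\cM\le(1+1/J)\epsilon$, where $g=\E|f-\chi\circ\eta|$. Let $\eta_1,\dots,\eta_k$ be independent copies of $\eta$, and consider the simple random function
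  \begin{equation*}
    \zeta:=K|f-\Theta(\eta_1,\dots,\eta_k)|\colon\Omega\to[0,1].
  \end{equation*}
  Minkowski's integral inequality and Lemma~\ref{lem: trimmed} give $(\E\zeta^p)^{1/p}\le\bar g:=(1+1/J)Kg$ pointwise. Moreover, $\|\bar g\|_\cM\le(1+3/J)\epsilon\le2\epsilon$.

  Step~2: Let $h:=(\zeta-\bar g)^+$. By Bernoulli's inequality, $J(t-1)^+\le t^J$ for $t\ge0$. Where $\bar g>0$, it follows that
  \begin{equation*}
    \E h^q\le(\bar g/J)^q\,\E(\zeta/\bar g)^{p}\le(\bar g/J)^q,
  \end{equation*}
  and where $\bar g=0$ we have $h=0$. Thus $\|(\E h^q)^{1/q}\|_\cM\le r$. By Lemma~\ref{lem: selection}, some realization of $\eta_1,\dots,\eta_k$ satisfies
  \begin{equation*}
    \|\zeta\|_\cM\le\|\bar g\|_\cM+16r\le(1+35/J)\epsilon.
  \end{equation*}

  Step~3: By Lemma~\ref{lem: aggregator}, there is a shallow network $\widetilde\Theta$ with $|\widetilde\Theta-\Theta|\le\epsilon/J$ on $\R^k$. Let $n_0$ be its width. For $n\ge n_0$, the network $\widetilde\Theta(\eta_1,\dots,\eta_k)$ belongs to $\cN^\varrho_{L+1,kn}$, and its error over $\cM K$ is at most $(1+36/J)\epsilon\le(1+\delta)\epsilon$.
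\end{proof}

\begin{remark}
  The threshold $n_0$ is not explicit. For the ReLU, the second part of Lemma~\ref{lem: aggregator} gives the same conclusion for all $n\ge3$, with at most $C\log k$ additional layers in place of one.

  The proposition also covers noisy labels and other losses. Let $K$ generate pairs $(x,y)\in\R^{N_0}\times[0,1]$, and replace $|f(x)-\eta(x)|$ by $|y-\eta(x)|^s$ with $s\ge1$. In Lemma~\ref{lem: trimmed} one then takes $z_i=|\xi_i-y|^s$ and uses Jensen's inequality. The rest of the proof is unchanged, except that $n_0$ depends on $s$.
\end{remark}

\subsection{Neural Networks of Arbitrary Depth}

Both lower bounds rest on a random encoding of $d$ numbers. Any one of the numbers can be read with $n$ neurons, whereas a first layer of $N$ neurons carries information on only $O(N/n)$ of them.

\begin{lemma}\label{lem: encoding}
  Let $d\in\N$, $B\ge1$, $\beta\in(0,1)$ and $Q:=[0,B]^d$. For every sufficiently large $n$ there are uniformly bounded random vectors $X_y\in\R^{N_0}$, $N_0=d\lfloor n/2\rfloor$, depending affinely on $y\in Q$, and networks $\eta_1,\dots,\eta_d\in\cN^\varrho_{2,n}$ with the following properties.
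  \begin{enumerate}
    \item[(a)] Surely, $|\eta_l(X_y)-y_l|\le\beta$ for all $l\in[d]$ and $y\in Q$.
    \item[(b)] For every linear map $A\colon\R^{N_0}\to\R^N$ there is $S\subseteq[d]$ with $|S|\le6N/n$ such that
    \begin{equation*}
      |\E F(AX_y)-\E F(AX_{y'})|\le\beta
    \end{equation*}
    for all measurable $F\colon\R^N\to[0,1]$ and all $y,y'\in Q$ that agree on $S$.
    \item[(c)] For every shallow ReLU network $\eta$ with at most $dn$ neurons, the map $y\mapsto\eta(X_y)$ is affine on $Q$ with probability at least $1-\beta$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $b:=\lfloor n/2\rfloor\ge n/3$, and split $[N_0]$ into blocks $I_1,\dots,I_d$ of size $b$. Let $s$ be uniform on $\{-1,1\}^{N_0}$, and let $G$ be an independent standard Gaussian vector in $\R^{N_0}$. Let $v_l$ be the vector that equals $s/\sqrt b$ on $I_l$ and vanishes elsewhere. The matrix $V:=(v_1,\dots,v_d)$ has orthonormal columns, and $\Pi:=VV^\top$ is the projection onto their span. With $\tau:=(\beta^3/(32d))^{1/2}$ and a number $\kappa>0$ chosen below, we set
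  \begin{gather*}
    Z:=\tau\Pi G+b^2(I-\Pi)G,\qquad\mathcal E:=\{\tau\|\Pi G\|\le\beta/2,\ \|G\|\le b\},\\
    \widetilde X_y:=s+\kappa(Z+Vy),\qquad X_y:=s+\kappa(\one_{\mathcal E}Z+Vy).
  \end{gather*}
  By Chebyshev's inequality, $\P(\mathcal E^c)\le\beta/8+d/b\le\beta/4$ for large $n$. It therefore suffices to prove (b) and (c) for $\widetilde X$, with $\beta/2$ in place of $\beta$.

  (a) As $\varrho$ is locally Lipschitz and not affine, it has different derivatives at two points $t_0\pm t_1$. The function $\bar\varrho(t):=\varrho(t_0+t_1t)+\varrho(t_0-t_1t)$ is even and $\bar\varrho'(1)\ne0$. Define
  \begin{equation*}
    \eta_l(x):=\frac{1}{\kappa\sqrt b\,\bar\varrho'(1)}\sum_{j\in I_l}\big(\bar\varrho(x_j)-\bar\varrho(1)\big),
  \end{equation*}
  a shallow network with $2b\le n$ neurons. Since $\bar\varrho(s_j+\kappa w_j)=\bar\varrho(1+\kappa s_jw_j)$, we have $\eta_l(s+\kappa w)\to\langle v_l,w\rangle$ as $\kappa\to0$, uniformly in $s$ and in $w$ from bounded sets. The vectors $w=\one_{\mathcal E}Z+Vy$ are uniformly bounded and satisfy $|\langle v_l,w\rangle-y_l|\le\beta/2$. Hence (a) holds for small $\kappa$. The estimates below do not depend on $\kappa$.

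  (b) Let $P$ be the orthogonal projection onto $(\ker A)^\perp$, so that $\operatorname{tr}P\le\min\{N,N_0\}$. Put
  \begin{equation*}
    \lambda_l:=\frac1b\sum_{j\in I_l}P_{jj},\qquad S:=\{l:\lambda_l>1/2\},\qquad\Delta:=V^\top PV-\operatorname{diag}(\lambda).
  \end{equation*}
  Then $|S|\le2N/b\le6N/n$. The entry $\Delta_{ll'}$ is the sum of $P_{ij}s_is_j/b$ over $i\in I_l$, $j\in I_{l'}$, $i\ne j$. Hence, in the Frobenius norm,
  \begin{equation*}
    \E\|\Delta\|_F^2\le2b^{-2}\|P\|_F^2=2b^{-2}\operatorname{tr}P\le2d/b.
  \end{equation*}
  Let $y,y'\in Q$ agree on $S$. Set $\alpha_l:=(y_l'-y_l)/(1-\lambda_l)$ for $l\notin S$ and $\alpha_l:=0$ for $l\in S$, so that $\|\alpha\|\le2B\sqrt d$. The vector $v:=(I-P)V\alpha$ lies in $\ker A$, has norm at most $\|\alpha\|$, and satisfies $V^\top v=y'-y-\Delta\alpha$. For $w:=V(y'-y)-v$, which depends on $s$ but not on $G$, we get
  \begin{equation*}
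    A\widetilde X_{y'}=A(\widetilde X_y+\kappa w),\qquad\|\Pi w\|=\|\Delta\alpha\|,\qquad\|(I-\Pi)w\|\le\|\alpha\|.
  \end{equation*}
  Given $s$, adding $w$ to $Z$ amounts to shifting $G$ by $\tau^{-1}\Pi w+b^{-2}(I-\Pi)w$. A shift of a standard Gaussian vector changes the expectation of a $[0,1]$-valued function by at most the length of the shift. Therefore
  \begin{equation*}
    |\E F(A\widetilde X_y)-\E F(A\widetilde X_{y'})|\le2B\sqrt d\,\big(\tau^{-1}\sqrt{2d/b}+b^{-2}\big).
  \end{equation*}
  This bound does not depend on $A$, and it is at most $\beta/2$ for large $n$.

  (c) Consider a non-constant neuron $(\langle w,x\rangle+\theta)^+$, where we may assume $\|w\|=1$. It is affine along $y\mapsto\widetilde X_y$ unless its argument vanishes for some $y\in Q$. In that case $\langle w,Z\rangle$ lies in an interval of length $2B\sqrt d$ determined by $s$. Given $s$, the variable $\langle w,Z\rangle$ is Gaussian with variance at least $b^4(1-\|\Pi w\|^2)$, so its density is at most $b^{-2}$ if $\|\Pi w\|^2\le1/2$.

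  The fourth moment bound for Rademacher sums gives $(\E\langle w,v_l\rangle^4)^{1/2}\le\sqrt3\,b^{-1}\sum_{j\in I_l}w_j^2$. Summing over $l$, we find $\E\|\Pi w\|^4\le3/b^2$, and so $\P(\|\Pi w\|^2>1/2)\le12/b^2$. Thus the neuron fails to be affine with probability at most $(12+2B\sqrt d)/b^2$. A union bound over at most $3db$ neurons completes the proof.
\end{proof}

The next proposition needs no compactness. With $m=D_\cM(3a\epsilon)$ it gives Theorem~\ref{thm: main}~(ii).

\begin{proposition}\label{prop: lower}
  Let $\cM$ be an ambiguity set, $a\ge1$, $0<3a\epsilon\le1$, and let $m\le D_\cM(3a\epsilon)$ be a positive integer. For every sufficiently large $n$ there are a kernel $K$ and a continuous target $f$ with $\lE_{2,n}(f,\cM K)\le\epsilon$ such that every network satisfying \eqref{eq: robust} has at least $n\log_2(1+m)/(36\log_2(2a))$ neurons in its first hidden layer.
\end{proposition}

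\begin{proof}
  Choose disjoint $u_1,\dots,u_m\colon\Omega\to[0,1]$ with $\|u_i\|_\cM\ge3a\epsilon$ whose sum $u$ satisfies $\|u\|_\cM\le6a\epsilon$. Set
  \begin{equation*}
    J:=\lceil8a\rceil,\qquad r:=\Big\lfloor\frac{\log m}{\log(eJ)}\Big\rfloor,\qquad d:=\max\{Jr,1\}.
  \end{equation*}
  Since $\binom dr\le(eJ)^r\le m$, we can list all $r$-element subsets of $[d]$, with repetitions, as $S_1,\dots,S_m$. Apply Lemma~\ref{lem: encoding} with $B=1$ and $\beta=\epsilon/8$, and define
  \begin{equation*}
    y(\omega):=\sum_{i=1}^mu_i(\omega)\one_{[d]\setminus S_i},\qquad K(\omega,\cdot):=\tfrac12\operatorname{law}(X_0)+\tfrac12\operatorname{law}(X_{y(\omega)}),\qquad f:=\chi\big(\max_l\eta_l\big).
  \end{equation*}

  Step~1: By (a) and \eqref{eq: tent}, we have $|f(X_y)-\max_ly_l|\le\beta$. The vector $y(\omega)$ has $r$ coordinates equal to zero, and its other coordinates equal $u(\omega)$. Hence
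  \begin{equation}\label{eq: pointwise 1}
    \frac1d\sum_{l=1}^d|f-\eta_l|\le\frac{u(\omega)}{J}+\frac\epsilon4\qquad K(\omega,\cdot)\text{-a.s.}
  \end{equation}
  Under each $\nu\in\cM$ the right-hand side has integral at most $\epsilon$. So one of the networks $\eta_l$ has error at most $\epsilon$ in $L^1(\nu K)$, that is, $\lE_{2,n}(f,\cM K)\le\epsilon$.

  Step~2: Let $\eta$ have $N<(r+1)n/6$ neurons in its first hidden layer. Then $\chi\circ\eta=F\circ A$ with $F$ and $A$ as in (b). The corresponding set $S$ has at most $r$ elements, so $S\subseteq S_i$ for some $i$. If $u_i(\omega)>0$, then $y(\omega)$ vanishes on $S$, and hence
  \begin{equation*}
    2K|f-\eta|(\omega)\ge\E\big[F(AX_0)-f(X_0)\big]+\E\big[f(X_{y(\omega)})-F(AX_{y(\omega)})\big]\ge u_i(\omega)-3\beta.
  \end{equation*}
  The inequality between the outer terms is trivial if $u_i(\omega)=0$. It follows that $\|K|f-\eta|\|_\cM\ge\frac32(a\epsilon-\beta)>a\epsilon$.

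  Thus \eqref{eq: robust} requires $N\ge(r+1)n/6$. Since $eJ\le(2a)^5$, we have
  \begin{equation*}
    \log_2(1+m)\le1+(r+1)\log_2(eJ)\le6(r+1)\log_2(2a),
  \end{equation*}
  and the claim follows.
\end{proof}

\subsection{Shallow Neural Networks with ReLU Activation Function}

By Lemma~\ref{lem: encoding}~(c), a shallow ReLU network of moderate width combines the encoded numbers affinely. It therefore cannot discard outliers, as the trimmed mean does.

\begin{proposition}\label{prop: shallow}
  Theorem~\ref{thm: main}~(iii) holds for every ambiguity set $\cM$.
\end{proposition}

\begin{proof}
  Let $c_l:=\|\one_{\Omega_l}\|_\cM\in(0,1]$, $W:=\sum_lc_l$, $\pi_l:=c_l/W$ and $B_l:=\epsilon/(2\pi_l)$. Apply Lemma~\ref{lem: encoding} with $B=\max\{1,B_1,\dots,B_d\}$ and $\beta=\epsilon/4$. Write $\one:=\one_{[d]}$ and $y^l:=B_l\one_{\{l\}}$. We define $f:=\chi(\min_j\eta_j)$ and
  \begin{equation*}
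    K(\omega,\cdot):=\tfrac13\big(\operatorname{law}(X_0)+\operatorname{law}(X_{\one})+\operatorname{law}(X_{y^l})\big),\qquad\omega\in\Omega_l.
  \end{equation*}
  Since $d\ge2$, the values $f(X_0)$, $f(X_\one)$ and $f(X_{y^l})$ are within $\beta$ of $0$, $1$ and $0$, respectively. For $\omega\in\Omega_l$, property (a) gives
  \begin{equation}\label{eq: pointwise 2}
    \sum_{j=1}^d\pi_j|f-\eta_j|\le\pi_lB_l+2\beta=\epsilon\qquad K(\omega,\cdot)\text{-a.s.},
  \end{equation}
  and so $\lE_{2,n}(f,\cM K)\le\epsilon$.

  Let $\eta$ be a shallow ReLU network with $N$ neurons that satisfies \eqref{eq: robust}. As $W\le d$, we may assume $N\le dn$. With $\gamma:=3a\epsilon+\beta$, we obtain from \eqref{eq: robust} that
  \begin{equation*}
    \E|\eta(X_0)|\le\gamma,\qquad\E|\eta(X_\one)-1|\le\gamma,\qquad\E|\eta(X_{y^l})|\le\gamma/c_l.
  \end{equation*}
  Let $S$ be the set given by (b) for the first layer of $\eta$. Since $\one_S$ and $\one$ agree on $S$, we have $\E\chi(\eta(X_{\one_S}))\ge1-\gamma-\beta$. On the other hand, by (c), with probability at least $1-\beta$,
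  \begin{equation*}
    \eta(X_{\one_S})=\eta(X_0)+\sum_{l\in S}\frac{\eta(X_{y^l})-\eta(X_0)}{B_l}.
  \end{equation*}
  Using $\chi(t)\le\min\{1,|t|\}$ and $c_lB_l=\epsilon W/2$, we conclude that
  \begin{equation*}
    1-\gamma-\beta\le\beta+\gamma+\frac{4\gamma|S|}{\epsilon W}.
  \end{equation*}
  Here $2\gamma+2\beta\le7a\epsilon\le1/2$ and $\gamma\le4a\epsilon$. Hence $6N/n\ge|S|\ge W/(32a)$.
\end{proof}

\section{The Price of Distributional Robustness}\label{sec: price}

We now evaluate the bounds of Theorem~\ref{thm: main}. For definiteness, we allow the error to double.

\begin{definition}
  Let $\mathfrak P$ be a class of families of probability measures, each family living on some $\R^{N_0}$. The \emph{price of robustness} of $\mathfrak P$ at accuracy $\epsilon$ is the infimum of all $k\in\N$ for which there is $n_0$ such that
  \begin{equation*}
    \lE_{L,n}(f,\mathcal P)\le\epsilon\quad\Longrightarrow\quad\uE_{L+1,kn}(f,\mathcal P)\le2\epsilon
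  \end{equation*}
  for all $n\ge n_0$, $L\ge2$, $\mathcal P\in\mathfrak P$ and all targets $f$. For an ambiguity set $\cM$, we write $k_\cM(\epsilon)$ for the price of the class of all families $\cM K$.
\end{definition}

\begin{corollary}\label{cor: price}
  If the ambiguity set $\cM$ is weakly compact, then, with a universal constant~$C$,
  \begin{equation*}
    \tfrac1{72}H_\cM(6\epsilon)\le k_\cM(\epsilon)\le CH_\cM(\epsilon/3)<\infty,\qquad0<\epsilon\le1/6.
  \end{equation*}
  If $\cM$ is not relatively weakly compact, then $k_\cM(\epsilon)=\infty$ for all small $\epsilon$.
\end{corollary}

\begin{proof}
  Combine Proposition~\ref{prop: upper} for $\delta=1$, Proposition~\ref{prop: lower} for $a=2$, and Lemma~\ref{lem: compact}.
\end{proof}

\begin{example}
  For $m\ge2$ groups as in Example~\ref{ex: groups}, the norm $\|\cdot\|_\cM$ is the maximum norm on $\R^m$, and so $D_\cM\equiv m$. The price is therefore of order $\log m$. If one insists on shallow ReLU networks, Theorem~\ref{thm: main}~(iii), applied to the partition into singletons, shows that the width factor is at least of order $m$.
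\end{example}

We turn to the two kinds of families in \cite[Example~3.2]{Ceylan2025}. For a probability measure $\mu$ on $(\Omega,\mathcal A)$, consider the ball
\begin{equation*}
  \cB(\mu):=\Big\{\nu\ll\mu:\ \nu\text{ is a probability measure and }\int_\Omega\Psi\Big(\frac{\d\nu}{\d\mu}\Big)\dd\mu\le R\Big\},
\end{equation*}
where $R>\Psi(1)$ is fixed and one of the following holds.
\begin{itemize}
  \item \emph{Orlicz ball:} $\Psi=\psi$ for a pair $(\phi,\psi)$ of complementary $N$-functions. The choice $\psi(t)=t^2$ gives the $\chi^2$-ball.
  \item \emph{Kullback--Leibler ball:} $\Psi(t)=t\log t$. Here we use the complementary pair $\phi(t)=e^{|t|}-|t|-1$ and $\psi(t)=(1+|t|)\log(1+|t|)-|t|$.
\end{itemize}
The densities form a convex, closed and uniformly integrable subset of $L^1(\mu)$, so $\cB(\mu)$ is a weakly compact ambiguity set. We measure the failure of the $\Delta_2$-condition by
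\begin{equation*}
  \Lambda_\phi(x):=\sup_{1\le t\le x}\log_2\frac{\phi(2t)}{\phi(t)}\ge1,\qquad x\ge1.
\end{equation*}

\begin{proposition}\label{prop: index}
  There is $C\ge1$, depending only on $\Psi$ and $R$, such that for $0<\epsilon\le1/C$,
  \begin{equation*}
    C^{-1}\Lambda_\phi\Big(\frac1{C\epsilon}\Big)\le H_{\cB(\mu)}(\epsilon)\le C\Lambda_\phi\Big(\frac C\epsilon\Big).
  \end{equation*}
  The upper bound holds for every $\mu$, and the lower bound for every non-atomic $\mu$.
\end{proposition}

\begin{proof}
  Write $\cM=\cB(\mu)$. By Lemma~\ref{lem: norms}, the gauge norm satisfies $\gamma^{-1}N_{\phi,\mu}\le\|\cdot\|_\cM\le\gamma N_{\phi,\mu}$ on bounded functions, where we may take $\gamma$ to be a power of two.

  Let $u_1,\dots,u_m$ satisfy \eqref{eq: splitting}. Put $v_i:=2\gamma u_i/\epsilon$, $v:=\sum_iv_i\le2\gamma/\epsilon$ and $\Lambda:=\Lambda_\phi(2\gamma/\epsilon)$. Then $N_{\phi,\mu}(v_i)\ge2$ and $N_{\phi,\mu}(v)\le4\gamma^2$, so that $\int\phi(v_i)\dd\mu\ge1$ and $\int\phi(v/(4\gamma^2))\dd\mu\le1$. Where $v\ge4\gamma^2$, repeated doubling gives $\phi(v)\le(4\gamma^2)^\Lambda\phi(v/(4\gamma^2))$. By disjointness,
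  \begin{equation*}
    m\le\int_\Omega\phi(v)\dd\mu\le\phi(4\gamma^2)+(4\gamma^2)^\Lambda,
  \end{equation*}
  which proves the upper bound.

  For the lower bound, let $\alpha:=\min\{1,\phi(1)\}$, $\lambda:=2\gamma/\alpha$ and $1\le t\le1/(\lambda\epsilon)$. Put $M:=\lfloor\phi(2t)/\phi(t)\rfloor\ge2$. Since $M\alpha/\phi(2t)\le\alpha/\phi(t)\le1$, there are disjoint sets $A_1,\dots,A_M$, each of measure $\alpha/\phi(2t)$. Their union $A$ satisfies $N_{\phi,\mu}(t\one_A)\le1$, and $\alpha\phi(2t/\alpha)\ge\phi(2t)$ implies $N_{\phi,\mu}(t\one_{A_i})\ge\alpha/2$. Hence the functions $u_i:=\lambda\epsilon t\one_{A_i}\le1$ satisfy $\|u_i\|_\cM\ge\epsilon$ and $\|\sum_iu_i\|_\cM\le\gamma\lambda\epsilon$. Lemma~\ref{lem: doubling} yields
  \begin{equation*}
    H_\cM(\epsilon)\log_2(2\gamma\lambda)\ge\log_2M\ge\frac12\log_2\frac{\phi(2t)}{\phi(t)},
  \end{equation*}
  and it remains to take the supremum over $t$.
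\end{proof}

In the next theorem the balls are taken directly on the input space, so no kernel appears.

\begin{theorem}[Price of Robustness for Orlicz and Kullback--Leibler Balls]\label{thm: balls}
  Let $k(\epsilon)$ be the price of robustness of the class of all balls $\cB(\mu)$, where $\mu$ is a Borel probability measure on some $\R^{N_0}$. There is $C\ge1$, depending only on $\Psi$ and $R$, such that
  \begin{equation*}
    C^{-1}\Lambda_\phi\Big(\frac1{C\epsilon}\Big)\le k(\epsilon)\le C\Lambda_\phi\Big(\frac C\epsilon\Big),\qquad0<\epsilon\le1/C.
  \end{equation*}
  Moreover, the following statements hold.
  \begin{enumerate}
    \item[(i)] The price is bounded as $\epsilon\to0$ if and only if $\phi$ satisfies the $\Delta_2$-condition.
    \item[(ii)] For Kullback--Leibler balls, the price is of exact order $1/\epsilon$.
    \item[(iii)] Let $\varrho$ be the ReLU, $a\ge1$, $0<14a\epsilon\le1$ and $k\in\N$. For every sufficiently large $n$ there are a compactly supported $\mu$ and a continuous target $f$ with
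    \begin{equation*}
      \lE_{2,n}(f,\cB(\mu))\le\epsilon\qquad\text{and}\qquad\uE_{2,kn}(f,\cB(\mu))\ge a\epsilon.
    \end{equation*}
  \end{enumerate}
\end{theorem}

\begin{proof}
  The upper bound follows from Propositions~\ref{prop: upper} and~\ref{prop: index}.

  Let $\mu_0$ be the Lebesgue measure on $[0,1]$ and $\cM:=\cB(\mu_0)$. Take $K$ and $f$ from Proposition~\ref{prop: lower} or Proposition~\ref{prop: shallow}, and let $\mu:=\mu_0K$, which has compact support. We claim that the conclusions of these propositions persist when $\cM K$ is replaced by $\cB(\mu)$.

  The conditional Jensen inequality gives $\cM K\subseteq\cB(\mu)$, so the lower bounds on the width persist. Now let $\nu\in\cB(\mu)$ have density $Z$. The second marginal of the measure $Z(x)K(\omega,\d x)\mu_0(\d\omega)$ is $\nu$. Its first marginal has $\mu_0$-density $KZ$ and hence belongs to $\cM$, by Jensen's inequality. Integrating \eqref{eq: pointwise 1}, respectively \eqref{eq: pointwise 2}, against this measure shows that some $\eta_l$ has error at most $\epsilon$ in $L^1(\nu)$. This proves the claim.

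  Consequently, $k(\epsilon)\ge H_\cM(6\epsilon)/72$, and Proposition~\ref{prop: index} gives the lower bound. Statement~(i) follows, and so does (ii), because $\Lambda_\phi(x)$ is of order $x$ for $\phi(t)=e^{|t|}-|t|-1$. For (iii), partition $[0,1]$ into $d$ intervals $\Omega_l$ of equal length. Lemma~\ref{lem: norms} gives
  \begin{equation*}
    \sum_{l=1}^d\|\one_{\Omega_l}\|_\cM\ge\frac{d}{\gamma\,\phi^{-1}(d)},
  \end{equation*}
  which exceeds $192ak$ for large $d$, since $\phi$ grows superlinearly.
\end{proof}

\section{Minimax Theorems for Non-Dominated Families}\label{sec: non-dominated}

Wasserstein balls are compact in the narrow topology, which is induced by bounded continuous functions, but they are not relatively weakly compact. For such families, discontinuous targets need not be approximable at all, see \cite[Remark~3.1]{Ceylan2025}. For continuous targets, the input dimension takes over the role of the splitting index. The proof sparsifies a random network by means of a dual Vapnik--Chervonenkis (VC) dimension, an idea used for sample compression in \cite{Moran2016,Hanneke2019}.

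\begin{proposition}\label{prop: non-dominated}
  Let $\varrho$ be the ReLU, $\cM$ a narrowly compact ambiguity set on $\R^{N_0}$, and $f$ a continuous target. Let $L\ge2$, $n\ge3$, $\epsilon>0$ and $\delta\in(0,1]$. If $\lE_{L,n}(f,\cM)\le\epsilon$, then $\uE_{L',kn}(f,\cM)\le(1+\delta)\epsilon$ for some
  \begin{equation*}
    k\le C\delta^{-2}N_0L\log(nL)\qquad\text{and}\qquad L'\le L+C\log k,
  \end{equation*}
  where $C$ is universal.
\end{proposition}

\begin{proof}
  Let $J:=\lceil3/\delta\rceil$. Lemma~\ref{lem: minimax} gives a simple random network $\eta$ such that $g:=\E|f-\chi\circ\eta|$ satisfies $\|g\|_\cM\le(1+1/J)\epsilon$. On the finite set of its realizations, consider the sets $\{\eta:\chi(\eta(x))>t\}$, indexed by $(x,t)\in\R^D$ with $D:=N_0+1$.

  Suppose that these sets shatter $v\ge D$ networks. Running the networks in parallel, applying $\chi$ and comparing with $t$ takes $L+1$ layers of at most $nv$ sign tests. Once the outcomes in the previous layers are fixed, the tested quantities are affine in $(x,t)$. As $M\ge D$ affine functions on $\R^D$ have at most $(eM/D)^D$ patterns of positivity, we get $2^v\le(env/D)^{D(L+1)}$. The VC dimension is therefore at most $v_0:=C_1N_0L\log(nL)$.

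  The empirical measure of $k$ independent copies of $\eta$ deviates from the law of $\eta$, uniformly over these sets, by at most $C_2\sqrt{v_0/k}$ in expectation, see \cite[Theorem~8.3.23]{Vershynin2018}. Take $p:=\lceil C_3Jv_0\rceil$ with a large universal $C_3$, and $k:=2(J+1)p$. Then there are realizations $\eta_1,\dots,\eta_k$ for which the deviation is at most $p/k$. The same bound holds for the complements, which include the sets $\{\eta:\chi(\eta(x))<t\}$.

  Fix $x$ and $s>0$. Among the numbers $\chi(\eta_i(x))$, at most $k\P(\chi(\eta(x))>f(x)+s)+p$ exceed $f(x)+s$. Among those kept by $T$, at most $k\P(\chi(\eta(x))>f(x)+s)$ do so. The analogous bound holds below $f(x)-s$. Integrating both bounds over $s$ gives
  \begin{equation*}
    |f-\Theta(\eta_1,\dots,\eta_k)|\le\frac{k}{k-2p}\,g=(1+1/J)g\qquad\text{on }\R^{N_0}.
  \end{equation*}
  Since $(1+1/J)^2\le1+\delta$, the claim follows from Lemma~\ref{lem: aggregator}.
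\end{proof}

\begin{example}
  The factor $N_0$ is necessary. Let $\cM:=\{\nu:\int\|x\|\dd\nu\le1\}$ be the $1$-Wasserstein ball of radius one around the Dirac measure at the origin, and let $f(x):=\min\{\|x\|,1\}$. For independent standard Gaussian vectors $G_1,\dots,G_b$, consider the random ReLU network
  \begin{equation*}
    \eta(x):=\min\Big\{\frac{\sqrt{\pi/2}}{b}\sum_{j=1}^b|\langle G_j,x\rangle|,\,1\Big\}\in\cN^\varrho_{3,2b}.
  \end{equation*}
  For fixed $x\neq0$ we have $\eta(x)=\min\{\xi\|x\|,1\}$, where $\xi$ has mean one and variance at most $1/b$. Hence $|f(x)-\eta(x)|\le|\xi-1|$, and so $\lE_{3,2b}(f,\cM)\le b^{-1/2}$ in every dimension. However, a network with fewer than $N_0$ neurons in its first hidden layer takes the same value at the origin and at some unit vector. Both Dirac measures belong to $\cM$, so its error over $\cM$ is at least $1/2$.
\end{example}

\appendix
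\section{Essentials on Orlicz Norms}\label{sec: appendix}

We refer to \cite{Rao1991} for the following facts. An \emph{$N$-function} is an even convex function $\phi\colon\R\to[0,\infty)$ that vanishes exactly at zero and for which $\phi(t)/t$ tends to $0$ as $t\to0$ and to $\infty$ as $t\to\infty$. Its \emph{complementary function} $\psi(s):=\sup_{t\ge0}(t|s|-\phi(t))$ is again an $N$-function. For a probability measure $\mu$, the \emph{gauge norm} is
\begin{equation*}
  N_{\phi,\mu}(u):=\inf\Big\{c>0:\int_\Omega\phi(u/c)\dd\mu\le1\Big\}.
\end{equation*}
It satisfies H{\"o}lder's inequality $\int|uv|\dd\mu\le2N_{\phi,\mu}(u)N_{\psi,\mu}(v)$, and it is dominated by the Orlicz norm, that is,
\begin{equation}\label{eq: Orlicz norm}
  N_{\phi,\mu}(u)\le\sup\Big\{\int_\Omega|u|v\dd\mu:\ v\ge0,\ \int_\Omega\psi(v)\dd\mu\le1\Big\},
\end{equation}
see \cite[Section~3.3]{Rao1991}. The \emph{$\Delta_2$-condition} requires $\phi(2t)/\phi(t)$ to be bounded for $t\ge1$. For non-atomic $\mu$, it holds exactly when the Orlicz space $L^\phi(\mu)$ coincides with its heart $M^\phi(\mu)$.

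\begin{lemma}\label{lem: norms}
  For the balls of Section~\ref{sec: price} there is $\gamma\ge1$, depending only on $\Psi$ and $R$, such that $\gamma^{-1}N_{\phi,\mu}(u)\le\|u\|_{\cB(\mu)}\le\gamma N_{\phi,\mu}(u)$ for all $\mu$ and all bounded measurable $u$.
\end{lemma}

\begin{proof}
  In both cases there is a constant $c$ with $\psi(t)\le2\Psi(t)+c$ and $\Psi(t)\le\psi(t)+t$ for $t\ge0$. By the first inequality, every density $Z$ in the ball satisfies $N_{\psi,\mu}(Z)\le\max\{1,2R+c\}$. H{\"o}lder's inequality gives the upper bound.

  Let $v$ be as in \eqref{eq: Orlicz norm}. By Young's inequality, $\bar v:=\int v\dd\mu\le1+\phi(1)$. For $0<\theta<1/(1+\phi(1))$, the function $Z:=1-\theta\bar v+\theta v$ is a probability density with $Z\ge\theta v$. By convexity,
  \begin{equation*}
    \int_\Omega\Psi(Z)\dd\mu\le(1-\theta)\Psi\Big(\frac{1-\theta\bar v}{1-\theta}\Big)+\theta\big(2+\phi(1)\big).
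  \end{equation*}
  As $\theta\to0$, the right-hand side tends to $\Psi(1)<R$, uniformly in $v$ and $\mu$. For some $\theta$ depending only on $\Psi$ and $R$, we therefore have $\|u\|_{\cB(\mu)}\ge\theta\int|u|v\dd\mu$. The lower bound follows from \eqref{eq: Orlicz norm}.
\end{proof}

\end{document}
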